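# Image Denoising Based on Combined Difference Schemes: Near-Minimax Risk and Polynomial Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the risk, under Gaussian white noise, of the denoising model that penalizes the $\ell_1$ norms of both the first and the second differences of an $N\times N$ image. We prove an oracle inequality in which this convex model pays only for a truncated total variation. It follows that the model is minimax, up to a factor $O(\log^2N)$, on every class defined by an $\ell_q$ bound ($0\le q\le1$) on first differences and an $\ell_1$ bound on second differences. We then bound the risk of its competitors from below, for all deterministic choices of their parameters. On images whose variation is confined to sufficiently sparse oblique edges of width $w\ge\log^4N$, at a fixed signal-to-noise ratio, the combined model beats both anisotropic total variation and the pure second-order model by a factor $w^{1/3}$, up to logarithms. On an explicit image of high contrast it also beats isotropic total variation, infimal convolution, and second-order total generalized variation by a factor $N^{1/12}$, up to logarithms. If the noise level is known, an automatic choice of parameters attains the upper bounds.

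*Key words and phrases:* image denoising, difference schemes, total variation, total generalized variation, staircase effect, minimax risk.

*AMS Mathematics Subject Classification:* 94A08, 62G05, 62C20, 68U10.

## §1. Introduction

Let $V:=\{1,\dots,N\}^2$, where $N\ge10$. Images are elements of $\mathbb R^V$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_Q$ for its restriction to $Q\subset V$. Distances between pixels are measured in the maximum norm.

For $i=1,2$, let $\nabla_iu(x)$ be the backward difference of $u$ in direction $i$, taken to be $0$ when $x_i=1$. A **field** is a pair $b=(b_1,b_2)$ of images with $b_i(x)=0$ when $x_i=1$. Equivalently, it is a function on the edges of the grid. In particular, $\nabla u:=(\nabla_1u,\nabla_2u)$ is a field. Put $\Delta_i:=\nabla_i^T\nabla_i$ and

$$T_1(u):=\|\nabla_1u\|_1+\|\nabla_2u\|_1,\qquad T_2(u):=\|\Delta_1u\|_1+\|\Delta_2u\|_1 .$$

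We observe $f=g+\xi$, where $g$ is the true image and the $\xi(x)$ are independent $N(0,1)$ variables. Other noise levels reduce to this one by scaling. For $\alpha,\beta\ge0$, let

$$u_{\alpha,\beta}:=\arg\min_u\Big\{\frac12\|u-f\|^2+\alpha T_1(u)+\beta T_2(u)\Big\},\qquad R(g;\alpha,\beta):=\mathbb E\|u_{\alpha,\beta}-g\|^2 .\tag{1.1}$$

The case $\beta=0$ is the anisotropic form of the TV (Total Variation) model of Rudin, Osher, and Fatemi [16]. The case $\alpha=0$ is the **pure second-order model** of Lysaker, Lundervold, and Tai [10], also called the fourth-order model after its Euler–Lagrange equation. The general case is the **HD (High-order Difference) model** of Jia, Zhao, and Zhao [9], with $\alpha=1/\mu$ and $\beta=1/\nu$ in their notation. Related combinations appear in [5] and [15].

The experiments in [9] show that the HD model gives smaller errors than either of its parts and reduces the staircase effect. The theorems there concern the computation of $u_{\alpha,\beta}$. They leave open whether combining the penalties gives a provable statistical advantage.

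For a single penalty, much is known. Hütter and Rigollet [8] proved sharp oracle inequalities for the TV model, and Sadhanala, Wang, and Tibshirani [18] gave minimax lower bounds. See [13] and [19] for further results, and [17] for pure differences of higher order. For sums of penalties, the best known general message is negative. Oymak, Jalali, Fazel, Eldar, and Hassibi [14] showed that, for recovery from random measurements in a wide range of problems, combining norms gains at most a constant factor over the best single norm. We are not aware of an earlier result that separates the risk of the HD model from the optimally tuned risks of both its parts.

In this paper we show that the advantage can be a power of $N$. Table 1 gives three examples, with logarithmic factors omitted. The lower bounds allow the parameters to depend on $g$, but not on the noise.

**Table 1: Risk after Optimal Tuning**

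| Image | HD | Anisotropic TV | Pure second order |
|---|---|---|---|
| Disc of radius $N/4$, edge of width $N^{1/3}$ | $\lesssim N^{8/9}$ | $\gtrsim N$ | $\gtrsim N$ |
| Smooth spot of width $N^{1/2}$ | $\lesssim N^{1/3}$ | $\gtrsim N^{1/2}$ | $\gtrsim N^{1/2}$ |
| Steep ramp and stripes (§5) | $\lesssim N^{7/24}$ | $\gtrsim N^{3/8}$ | $\gtrsim N^{3/8}$ |

The first two images have fixed contrast. The third has contrast of order $N^{1/4}$. Its lower bound also holds for isotropic TV, for the infimal convolution model of Chambolle and Lions [4], and for the second-order TGV (Total Generalized Variation) model of Bredies, Kunisch, and Pock [2].

The mechanism is as follows. In the plane, a logarithmic value of $\alpha$ suffices to suppress the noise on flat regions, but it leaves staircases on slopes. Once the flat regions are dealt with, a moderate $\beta$ controls the error on the slopes. Without the first penalty, $\beta$ must be so large that it distorts the features of the image.

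The paper is organized as follows. In §2 we prove the oracle inequality and the minimax theorem. In §3 we give a lower bound for the error caused by the staircase effect. In §4 we compare the three models on images with soft edges. In §5 we treat isotropic TV, infimal convolution, and TGV. In §6 we give an automatic algorithm, and §7 contains concluding remarks.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. We shall often use the following standard fact. If $\Omega$ is a seminorm and $u$ minimizes $\frac12\|u-f\|^2+\Omega(u)$, then $p:=f-u$ satisfies

$$\langle p,u\rangle=\Omega(u),\qquad|\langle p,v\rangle|\le\Omega(v)\quad\forall\,v\in\mathbb R^V.\tag{1.2}$$

We write $e:=u-g$, so that $p=\xi-e$.

## §2. Risk Bounds for the Combined Model

For an integer $1\le r\le N$, let $S_r$ be the operator that extends an image by even reflection and averages it over squares of side $2r+1$. It is symmetric and doubly stochastic, and it commutes with $\Delta_1$ and $\Delta_2$. Part (a) of the first lemma is essentially due to Hütter and Rigollet [8].

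**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that the following hold with $\kappa:=C_0\log N$.*

(a) *We have $\xi=\nabla^T\zeta+\xi_0$, where $\|\zeta\|_\infty\le\kappa$ and $\mathbb E\|\xi_0\|^2\le2$.*

(b) *For each $r$, with probability at least $0.9$,*

$$\|S_r\xi\|\le CN/r\quad\text{and}\quad|\langle(I-S_r)\xi,v\rangle|\le Cr\sqrt{\log N}\,T_2(v)\quad\forall\,v\in\mathbb R^V.$$

**Proof.** The operator $\Lambda:=\Delta_1+\Delta_2$ has orthonormal eigenvectors $\psi_k$ proportional to $\prod_i\cos(\pi k_i(x_i-\frac12)/N)$, where $k\in\{0,\dots,N-1\}^2$. The eigenvalues satisfy $\lambda_k\asymp|k|^2/N^2$. Moreover, $\|\psi_k\|_\infty\le2/N$ and $\|\nabla\psi_k\|_\infty\le2\sqrt{\lambda_k}/N$.

Let $\Lambda^+$ be the pseudoinverse, and let $\zeta^*:=\nabla\Lambda^+\xi$. Each entry of $\zeta^*$ is Gaussian with variance at most $4N^{-2}\sum_{k\ne0}\lambda_k^{-1}\le C\log N$. Obtain $\zeta$ by truncating these entries to $[-\kappa,\kappa]$. Since $\xi-\nabla^T\zeta^*$ is the projection of $\xi$ on the constants, Gaussian tail bounds give

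$$\mathbb E\|\xi_0\|^2\le1+8\,\mathbb E\|\zeta^*-\zeta\|^2\le2$$

when $C_0$ is large. This proves (a).

We have $S_r\psi_k=s_k\psi_k$ with $0\le1-s_k\le\min\{2,Cr^2\lambda_k\}$. Hence $(I-S_r)\xi=\Lambda\omega$, where each entry of $\omega:=\Lambda^+(I-S_r)\xi$ has variance at most

$$CN^{-2}\sum_{k\ne0}\min\{\lambda_k^{-2},r^4\}\le Cr^2 .$$

Thus $\|\omega\|_\infty\le Cr\sqrt{\log N}$ with probability at least $0.95$. The entries of $S_r$ are at most $C/r^2$, so $\mathbb E\|S_r\xi\|^2\le CN^2/r^2$. Markov's inequality completes the proof. □

We also need test functions at each scale $\rho\in[1,N]$. Pack $V$ with disjoint squares of side $\max\{10,\lfloor\rho\rfloor\}$, and place a rescaled copy of a fixed smooth bump in the middle of each. After normalization, this gives at least $c(N/\rho)^2$ orthonormal images $\phi_j$ that vanish within distance $2$ of the border. Their first differences are bounded by $C\rho^{-2}$, and their pure and mixed second differences by $C\rho^{-3}$. For each $j$, these differences are nonzero at no more than $C\rho^2$ places.

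**Lemma 2.** *Suppose that a seminorm $\Omega$ satisfies $\Omega(\phi_j)\le C'\beta/\rho$ for all these test functions. Then the corresponding minimizer satisfies*

$$1+\mathbb E\|e\|^2\ge cN^2/(1+\beta)^2,$$

*where $c$ depends only on $C'$.*

**Proof.** Let $\rho:=\max\{1,2C'\beta\}$. The assertion is trivial if $\rho>N$. Otherwise (1.2) gives $|\langle\xi-e,\phi_j\rangle|\le\frac12$. Hence $\mathbb E\langle e,\phi_j\rangle^2\ge\frac14$, and we sum over $j$. □

The next theorem is the basic upper bound. For $\beta=0$ it has the form obtained in [8]. The second-order term lowers the maximal cost of an edge of the grid from $\alpha^2$ to $\alpha^2/(1+\rho)^2$.

**Theorem 1.** *Let $\alpha\ge\kappa$ and $\beta=\rho\alpha$, where $0\le\rho\le N$. Then for all images $g$ and $v$,*

$$R(g;\alpha,\beta)\le\|v-g\|^2+4\beta T_2(v)+C\sum_{\rm edges}\min\Big\{\alpha|\nabla v|,\ \frac{\alpha^2}{(1+\rho)^2}\Big\}+4 .$$

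**Proof.** Let $u:=u_{\alpha,\beta}$, $h:=u-v$, and $\Omega:=\alpha T_1+\beta T_2$. By (1.2),

$$\langle u-g,h\rangle\le\langle\xi,h\rangle+\Omega(v)-\Omega(u).$$

Lemma 1(a) gives $\langle\xi,h\rangle\le\alpha T_1(h)+\langle\xi_0,h\rangle$. On each edge,

$$|\nabla h|+|\nabla v|-|\nabla u|\le2\min\{|\nabla h|,|\nabla v|\}.$$

Also $T_2(v)-T_2(u)\le2T_2(v)-T_2(h)$. Consequently,

$$\begin{aligned}\|u-g\|^2+\|h\|^2\le{}&\|v-g\|^2+2\langle\xi_0,h\rangle+4\beta T_2(v)-2\beta T_2(h)\\&+4\alpha\sum_{\rm edges}\min\{|\nabla h|,|\nabla v|\}.\end{aligned}\tag{2.1}$$

Let $r:=1+\lfloor\rho/4\rfloor$, so that $(1+\rho)/5\le r\le N/2$. Each edge in direction $i$ is the first or the last of $r$ consecutive edges in that direction. The mean of $\nabla h$ over these edges is the difference of $h$ at the two endpoints, divided by $r$. The value of $\nabla h$ on the given edge differs from this mean by at most the sum of $|\Delta_ih|$ over the $r-1$ interior pixels. In each direction, a pixel is used at most four times as an endpoint and at most $2(r-1)$ times as an interior pixel. Therefore, for every set $\mathcal E$ of edges,

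$$\sum_{\mathcal E}|\nabla h|\le\frac Cr|\mathcal E|^{1/2}\|h\|+2(r-1)T_2(h).$$

It follows that

$$4\alpha\sum_{\mathcal E}|\nabla h|\le\frac12\|h\|^2+\frac{C\alpha^2|\mathcal E|}{(1+\rho)^2}+2\beta T_2(h).$$

Insert this in (2.1) with $\mathcal E:=\{|\nabla v|>\alpha/(1+\rho)^2\}$. Then use $2\langle\xi_0,h\rangle\le\frac12\|h\|^2+2\|\xi_0\|^2$ and take expectations. □

Suppose that $\nabla g\ne0$ on at most $A$ edges and that $T_2(g)\le B$. If $\rho:=(\kappa A/B)^{1/3}\le N$, then Theorem 1 with $v=g$ yields

$$R(g;\kappa,\kappa\rho)\le C\big(1+\kappa^{4/3}A^{1/3}B^{2/3}\big).\tag{2.2}$$

Thus the area of the flat part of the image enters only through a logarithm.

More generally, for $0\le q\le1$ and $A,B>0$, define

$$\mathcal F_q(A,B):=\Big\{g:\ \sum_{\rm edges}|\nabla g|^q\le A,\ \ T_2(g)\le B\Big\},$$

with the convention $0^0=0$. Let

$$\mathcal M:=1+\min\Big\{N^2,\ A,\ (NB)^{2/3},\ \big(AB^{2-2q}\big)^{1/(3-2q)}\Big\}.$$

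The second and third terms of the minimum each use one constraint. The last term uses both, and for $q<1$ it can be much smaller than the others.

**Theorem 2.** *For all $0\le q\le1$ and $A,B>0$,*

$$c\mathcal M\le\inf_{\hat g}\sup_{g\in\mathcal F_q(A,B)}\mathbb E\|\hat g-g\|^2\le\inf_{\beta\ge0}\ \sup_{g\in\mathcal F_q(A,B)}R(g;\kappa,\beta)\le C\mathcal M\log^2N,$$

*where $\hat g$ ranges over all estimators.*

**Proof.** Let $d(\rho):=\min\{A\rho^{2q-2},N^2\rho^{-2}\}$, and let $\rho_*>0$ solve $B\rho_*=d(\rho_*)$. Then $\mathcal M=1+\min\{d(1),d(\rho_*)\}$.

Apply Theorem 1 with $v=g$, and use $\min\{a,b\}\le a^qb^{1-q}$. For $g\in\mathcal F_q(A,B)$ and $1\le\rho\le N$ we obtain

$$R(g;\kappa,\kappa\rho)\le C\kappa^2\big(1+B\rho+d(\rho)\big),\qquad R(g;\kappa,0)\le C\kappa^2\big(1+d(1)\big).$$

If $\rho_*<1$, use the second bound. If $1\le\rho_*\le N$, take $\rho=\rho_*$. If $\rho_*>N$, take $\rho=N$ and note that $BN\le d(N)\le1$. This proves the upper bound.

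The class contains all constant images, so the minimax risk is at least $1$. This settles the case $\rho_*>N$. Otherwise let $\rho:=\max\{1,\rho_*\}$ and $m:=\lfloor c\,d(\rho)\rfloor$. Every image $g=\sum_{j\le m}\pm\phi_j$ satisfies

$$\sum|\nabla g|^q\le Cm\rho^{2-2q},\qquad T_2(g)\le Cm/\rho .$$

Since $d(\rho)\le B\rho$, these images belong to the class when $c$ is small. With independent uniform signs, the Bayes risk is $m$ times that of estimating one sign in $N(0,1)$ noise. Hence it is at least $cm$. □

## §3. The Staircase Effect of the Total Variation Model

The tendency of the TV model to create flat zones is well understood qualitatively; see Nikolova [12]. We need a lower bound for the resulting error at a given smooth image. Minimax bounds, such as those for monotone images in [6], do not provide one, because an estimator may do much better at a particular image than in the worst case.

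Let $K\ge1$ be an integer. A square $Q\subset V$ of $w\times w$ pixels is a **$K$-ramp** of $g$ if, on the edges inside $Q$, each of $\nabla_1g$ and $\nabla_2g$ has constant sign and modulus between $1/(Kw)$ and $K/w$.

The proof below compares level sets before and after a shift of the noise on a thin strip. The use of level sets follows Chambolle [3]. Shifting the noise is an idea from the theory of the random field Ising model [1, 7].

**Theorem 3.** *Suppose that $Q$ is a $K$-ramp of $g$ of side $w\ge\log^4N$, and that $N$ is sufficiently large in terms of $K$. Then for every $\alpha\ge0$, whatever the values of $g$ outside $Q$,*

$$\mathbb E\|u_{\alpha,0}-g\|_Q^2\ge cw/\log N,$$

*where $c$ depends only on $K$.*

**Proof.** Constants may depend on $K$. After reflecting the grid, we may assume that $\nabla g>0$ in $Q$. Let $u:=u_{\alpha,0}$. There is a field $b$ such that

$$f-u=\nabla^Tb,\qquad|b|\le\alpha,\qquad b\,\nabla u=\alpha|\nabla u|\quad\text{on every edge}.\tag{3.1}$$

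Choose the one of least norm, and put $m:=\alpha-b$. Then $0\le m\le2\alpha$ and $-m\nabla u=2\alpha(\nabla u)_-$, where $a_-:=\max\{-a,0\}$.

Let $x_Q$ be a central pixel of $Q$, and let $Q'$ consist of the pixels within distance $w/4$ of $x_Q$. Fix a small $\varepsilon\in(0,1)$, to be chosen in terms of $K$. Suppose that $\mathbb E\|e\|_Q^2\le\varepsilon^2w/(20\kappa)$. With probability at least $0.9$ we then have

$$\|e\|_Q^2\le\varepsilon^2w/\kappa,\qquad\|\xi_0\|^2\le\kappa w .\tag{3.2}$$

We shall derive a contradiction in three steps.

*Step 1: a bound for $m$ that is independent of $\alpha$.* We claim that (3.2) implies

$$\sum_{\text{edges in }Q'}m\le C\kappa w^2 .\tag{3.3}$$

This is clear if $\alpha\le\kappa$, so let $\alpha>\kappa$. Put

$$H(x):=\frac{(|x-x_Q|_\infty-w/4)_+}{2Kw}.$$

Among the square contours about $x_Q$ with radius between $0.4w$ and $0.45w$, there is one on which $\sum e^2\le C/\kappa$. For large $N$ we have $|e|\le H$ on this contour. Define $\Theta:=\operatorname{sign}(e)(|e|-H)_+$ on and inside the contour, and $\Theta:=0$ elsewhere.

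Interpolating $e$ and $H$ linearly along each edge shows that

$$\nabla\Theta=\theta(\nabla u-\gamma),\qquad0\le\theta\le1,\qquad\frac1{2Kw}\le\gamma\le\frac{2K}w .$$

Here we may take $\theta=1$ in $Q'$ and $\theta=0$ outside $Q$. Since $\Theta$ vanishes on the border of $V$, we have $\sum\nabla\Theta=0$. Thus (3.1) gives

$$\langle\xi-e,\Theta\rangle=-\sum m\nabla\Theta=\sum\theta\big(m\gamma+2\alpha(\nabla u)_-\big).$$

On the other hand, $\langle e,\Theta\rangle\ge\|\Theta\|^2$ and $T_1(\Theta)=2\sum(\nabla\Theta)_-$. By Lemma 1(a),

$$\langle\xi-e,\Theta\rangle\le2\kappa\sum\theta\big(\gamma+(\nabla u)_-\big)+\tfrac14\|\xi_0\|^2 .$$

As $\alpha>\kappa$, it follows that $\sum\theta m\gamma\le C\kappa w$. This proves (3.3).

*Step 2: choice of a strip.* Let $M\ge1$ be a constant to be chosen, and set

$$\delta:=\sqrt{w/\kappa},\qquad\eta:=\delta/w,\qquad L:=\lceil M^2\kappa^2\delta\rceil .$$

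Then $\kappa\delta\eta=1$, and $1\ll\delta\ll L\ll w$ as $N\to\infty$. For $y$ within distance $w/8$ of $x_Q$, define

$$\begin{aligned}D_y&:=\{x:\ |x-y|_\infty\le L,\ |g(x)-g(y)|\le\eta\},\\ W_y(f)&:=\{x:\ |x-y|_\infty\le2L,\ |u(x)-g(y)|\le2\eta\}.\end{aligned}$$

In each row within distance $L/(2K^2)$ of $y$, the function $g$ crosses the level $g(y)$ within $\lceil L/2\rceil$ pixels of the column of $y$. Hence $|D_y|\ge cL\delta$.

For any number $\tau$, each row of $Q$ contains at most $C\delta$ pixels $y$ with $|g(y)-\tau|\le2\eta$. Therefore a given $x$ belongs to $D_y\cup W_y(f)$ for at most $CL\delta$ values of $y$.

Let $\bar m(x)$ be the sum of $m$ over the edges at $x$. Note that (3.2) gives $\sum_Q|e|\le\varepsilon\eta w^2$. Averaging over $y$ and using (3.3), we find that whenever (3.2) holds, at least nine tenths of the pixels $y$ satisfy

$$\sum_{D_y\cup W_y(f)}|e|\le C_1\varepsilon\eta L\delta,\qquad\sum_{W_y(f)}\bar m\le C_1\kappa L\delta .\tag{3.4}$$

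The constant $C_1$ depends only on $K$. Hence there is a deterministic $y$ for which (3.4) holds with probability at least $0.8$. Fix it, and write $D:=D_y$.

*Step 3: shifting the noise.* Let $f':=f+|D|^{-1/2}\mathbf 1_D$. The laws of $f$ and $f'$ have the same total variation distance as $N(0,1)$ and $N(1,1)$, which is less than $0.4$. So there is a realization for which both $f$ and $f'$ satisfy (3.4). We mark the quantities belonging to $f'$ by primes, with $e':=u'-g$.

For every $X\subset V$, (3.1) gives

$$\sum_X\big[(f'-f)-(u'-u)\big]=\sum_{\rm edges}(b'-b)\nabla\mathbf 1_X .\tag{3.5}$$

An edge joining $x\in X$ to $z\notin X$ contributes a nonpositive term if $u(x)>u(z)$ or $u'(x)<u'(z)$. Indeed, $b\nabla\mathbf 1_X=\alpha$ in the first case and $b'\nabla\mathbf 1_X=-\alpha$ in the second. For $X=\{u>u'\}$, every boundary edge is of one of these two types. Since $f'\ge f$, this set is empty. Thus $u\le u'$.

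Now let

$$W:=\{x:\ |x-y|_\infty\le2L,\ \ u(x)\ge g(y)-2\eta,\ \ u'(x)\le g(y)+2\eta\}.$$

Since $u\le u'$, we have $W\subset W_y(f)\cap W_y(f')$. Every $x\in D$ with $|e(x)|,|e'(x)|\le\eta$ lies in $W$. By (3.4), $|W\cap D|\ge|D|/2$ if $\varepsilon$ is small.

Again by (3.4), there is an integer $j\in[L,2L)$ for which the sum of $\bar m+\bar m'$ over $\{x\in W:|x-y|_\infty=j\}$ is at most $2C_1\kappa\delta$. Apply (3.5) to $X:=\{x\in W:|x-y|_\infty\le j\}$. Edges from $X$ to the complement of $W$ contribute nonpositive terms. The other boundary edges start at distance $j$ from $y$, and $|b'-b|\le m+m'$. Therefore

$$\tfrac12|D|^{1/2}\le2C_1\varepsilon\eta L\delta+2C_1\kappa\delta .$$

Dividing by $\kappa\delta$ gives $cM\le4C_1\varepsilon M^2+2C_1$. This is false if we choose first $M$ large and then $\varepsilon$ small. □

## §4. Images with Soft Edges

For positive integers $n$ and $w$, let $\mathcal S_K(n,w)$ be the set of images $g$ with the following properties.

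- We have $\|g\|_\infty\le K$, $\|\nabla g\|_\infty\le K/w$, and $T_2(g)\le Kn$.
- The field $\nabla g$ is nonzero on at most $Knw^2$ edges of the grid.
- There are $n$ disjoint $K$-ramps of side $w$, each at distance at least $20K^2w$ from the border.

Typical members are piecewise constant images whose contours have total length of order $nw$ and have been smoothed over a width $w$. The last condition asks that a fixed proportion of the contours be oblique.

**Theorem 4.** *Suppose that $g\in\mathcal S_K(n,w)$, where $w\ge\log^4N$ and $w\sqrt n\,\log N\le N$, and that $N$ is sufficiently large in terms of $K$. Then, with constants depending only on $K$,*

$$\inf_{\beta\ge0}R(g;\kappa,\beta)\le Cnw^{2/3}\log^{4/3}N,\tag{4.1}$$

$$\inf_{\alpha\ge0}R(g;\alpha,0)\ge cnw/\log N,\tag{4.2}$$

$$\inf_{\beta\ge0}R(g;0,\beta)\ge c\min\{nw,\ N\sqrt n/w\}.\tag{4.3}$$

*In particular, if $nw^4\le N^2$, then the optimal risk of each pure model exceeds that of the HD model by a factor of at least $cw^{1/3}/\log^{7/3}N$.*

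**Proof.** Inequality (4.1) follows from (2.2). Summing Theorem 3 over the $n$ ramps gives (4.2).

To prove (4.3), let $u:=u_{0,\beta}$. Suppose that

$$\mathbb E\|e\|^2\le R_0:=\varepsilon\min\{nw,N\sqrt n/w\}$$

for a small constant $\varepsilon>0$. The constants below do not depend on $\varepsilon$. Since $1\ll R_0\ll N^2$, Lemma 2 gives

$$\beta\ge cN/\sqrt{R_0}\ge c\,\varepsilon^{-1/2}w\sqrt{\log N}.\tag{4.4}$$

Put $S:=S_r$ with $r:=20K^2w$. By Lemma 1(b), there is a realization of the noise for which

$$\|e\|^2\le2R_0,\qquad\|S\xi\|\le CN/w,\qquad|\langle(I-S)\xi,v\rangle|\le C\sqrt\varepsilon\,\beta T_2(v)\quad\forall\,v.\tag{4.5}$$

By (1.2), $\beta T_2(u)\le\beta T_2(g)+\langle\xi,e\rangle$. Split $\xi=(I-S)\xi+S\xi$, and use (4.4), (4.5), and $T_2(e)\le T_2(u)+T_2(g)$. For small $\varepsilon$ this yields

$$T_2(u)\le3T_2(g)+CR_0/w\le Cn .\tag{4.6}$$

We next show that averaging cancels a fixed part of the second differences:

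$$T_2(u)-T_2(Su)\ge cn .\tag{4.7}$$

Extend each ramp $Q$ by $16K^2w$ columns on both sides to a rectangle $Q^+$. These rectangles have bounded overlap, so $\|e\|_{Q^+}^2\le Cw$ for at least half of them. Fix such a rectangle. We may assume that $\nabla_1g>0$ in $Q$. Let $U$ and $G$ be the averages of $u$ and $g$ over the $w$ rows of $Q$.

For an interval of $2\ell$ columns, subtract the mean over its left half from the mean over its right half, and divide by $\ell$. The result is a convex combination of the slopes in the interval. For $G$, it is at least $1/(Kw)$ on an interval inside $Q$ with $\ell=\lfloor w/2\rfloor$. It is at most $1/(4Kw)$ on each of the two added intervals, because $|g|\le K$. Replacing $G$ by $U$ changes these three numbers by $O(w^{-3/2})$.

Thus the slope of $U$ first rises and then falls by at least $1/(2Kw)$. It follows that the positive and negative parts $\mu_\pm$ of $\mu:=\Delta_1u$ each have mass at least $1/(2K)$ in $Q^+$. Hence $S\mu_\pm\ge c/w^2$ on $Q$. The ramps are disjoint, so

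$$\|\mu\|_1-\|S\mu\|_1=2\sum_{x\in V}\min\{S\mu_+(x),S\mu_-(x)\}\ge cn .$$

Since also $\|S\Delta_2u\|_1\le\|\Delta_2u\|_1$, we obtain (4.7).

Finally, $\|(I-S)g\|^2\le2K\|(I-S)g\|_1\le CwT_1(g)\le Cnw^2$. The operator $I-S$ is positive semidefinite. Therefore (1.2) and (4.5)–(4.7) give

$$\begin{aligned}c\beta n\le\langle\xi-e,(I-S)u\rangle&\le\langle(I-S)\xi,u\rangle+\|e\|\,\|(I-S)g\|\\&\le C\sqrt\varepsilon\,\beta n+Cw\sqrt{nR_0}.\end{aligned}$$

For small $\varepsilon$ we conclude that $\beta\le Cw\sqrt{R_0/n}$. Together with (4.4), this forces $R_0\ge cN\sqrt n/w$, which contradicts the definition of $R_0$ when $\varepsilon$ is small. □

To obtain the first row of Table 1, fix $\Psi\in C^2(\mathbb R)$ with $\Psi'=0$ outside $[-2,2]$ and $\Psi'<0$ on $[-1,1]$. Let $x_0$ be the center of $V$, and put

$$g(x):=\Psi\big((|x-x_0|_2-N/4)/w\big),\qquad w:=\lfloor N^{1/3}\rfloor .$$

Then $g\in\mathcal S_K(n,w)$ with $n\asymp N/w$ and $K$ depending only on $\Psi$. For the second row, replace the radius $N/4$ by $4w$, and take $w:=\lfloor N^{1/2}\rfloor$ and $n=1$.

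## §5. Comparison with Infimal Convolution and Total Generalized Variation

The two orders can also be combined by an infimum instead of a sum. Let $|\cdot|$ be either the $\ell_1$ norm or the Euclidean norm on $\mathbb R^2$, with dual norm $|\cdot|_*$. Let $Z$ be a linear space of fields that contains all gradients. Let $\mathcal N$ be a norm on $Z$ with two properties:

- For all $z\in Z$, $\ \|\nabla_1^Tz_1\|_1+\|\nabla_2^Tz_2\|_1\le K\mathcal N(z)$.
- If $v$ vanishes within distance $2$ of the border, then $\mathcal N(\nabla v)$ is at most $K$ times the sum of the moduli of all pure and mixed second differences of $v$.

For $\alpha,\beta>0$, define

$$\Omega_{\alpha,\beta}(u):=\min_{z\in Z}\Big\{\alpha\sum_{x\in V}|\nabla u(x)-z(x)|+\beta\mathcal N(z)\Big\}.\tag{5.1}$$

If $Z$ consists of the gradients, this is the infimal convolution model [4]. If $Z$ contains all fields and $\mathcal N$ sums the norms of the symmetrized derivative, with diagonal entries $-\nabla_i^Tz_i$, it is second-order TGV [2]. If $\beta/\alpha$ is large enough, (5.1) is exactly anisotropic or isotropic TV. If $\alpha/\beta$ is large enough, it is the pure second-order penalty $\beta\mathcal N(\nabla u)$.

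Fix a smooth $\Phi:\mathbb R^2\to[0,1]$ that equals $1$ on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. Put

$$t:=\lfloor N^{1/16}\rfloor,\quad w:=t^3,\quad x':=(\lfloor N/3\rfloor,\lfloor N/2\rfloor),\quad x'':=(\lfloor2N/3\rfloor,\lfloor N/2\rfloor).$$

Our test image is $g:=g_0+g_1$, where

$$g_0(x):=t\,(x_1-x_1'+x_2-x_2')\,\Phi\Big(\frac{x-x'}w\Big),$$

$$g_1:=\nabla^Ta,\qquad a(x):=\Big(t\sin(x_1/t)\,\Phi\Big(\frac{x-x''}w\Big),\ 0\Big).$$

Thus $g_0$ is a steep ramp and $g_1$ is a patch of stripes of unit amplitude. The field $\nabla g$ is nonzero on at most $Ct^6$ edges. Direct differentiation gives

$$T_2(g)\le Ct^4,\qquad T_1(g)+\|g\|\le Ct^7,\qquad\|g_1\|\asymp w .\tag{5.2}$$

**Theorem 5.** *Let $g$ be the image above, and let $N$ be sufficiently large. Then*

$$\inf_{\beta\ge0}R(g;\kappa,\beta)\le CN^{7/24}\log^{4/3}N .$$

*On the other hand, for every penalty (5.1) and all $\alpha,\beta>0$, the minimizer $u$ of $\frac12\|u-f\|^2+\Omega_{\alpha,\beta}(u)$ satisfies*

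$$\mathbb E\|u-g\|^2\ge cN^{3/8}.$$

*The constants and the threshold for $N$ depend only on $K$ and $\Phi$.*

**Proof.** By (2.2) and (5.2), the HD model has risk at most $C\kappa^{4/3}t^{14/3}$. This is the first assertion.

For the second, we must show that $\mathbb E\|e\|^2\ge cw^2$. If $\beta\le N/w$, this follows from Lemma 2. So assume that $\beta>N/w$. Let $z$ attain the minimum in (5.1) at $u$. Optimality in $u$, with $z$ fixed, provides a field $b$ such that

$$p=\xi-e=\nabla^Tb,\qquad|b(x)|_*\le\alpha,\qquad b\cdot(\nabla u-z)=\alpha|\nabla u-z| .\tag{5.3}$$

*Step 1: the field $z$ is small.* Partition $V$ by a grid into rectangles with sides between $k$ and $2k$, where $k:=\lfloor N/(w^2\kappa^4)\rfloor$. On each rectangle $P$, minimize $\|\xi-\nabla^Tb^0\|_P$ over fields supported on the edges inside $P$ and satisfying $|b^0(x)|_*\le\min\{\alpha,2\kappa\}$. Take the minimizer of least norm. Let $b^0$ be the sum of these fields.

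We can compare $b^0$ with $b$ if $\alpha\le2\kappa$, and with $\zeta$ otherwise, after deleting the $O(N^2/k)$ edges between rectangles. This gives

$$\|\xi-\nabla^Tb^0\|\le\|e\|+\|\xi_0\|+C\kappa^3w\sqrt N .\tag{5.4}$$

The restriction of $b^0$ to $P$ is an odd function of the noise in $P$. These restrictions are therefore independent and symmetric. Write $b_i^0=\nabla_i\omega_i$, where $\omega_i$ consists of the partial sums of $b_i^0$ in direction $i$. Each partial sum has at most $N/k$ independent contributions of size $O(k\kappa)$. By Hoeffding's inequality, with probability tending to $1$,

$$\max_i\|\omega_i\|_\infty\le C\kappa\sqrt{Nk\log N}\le\beta/(2K).\tag{5.5}$$

Let $Q$ be the set of pixels within distance $w/2$ of $x'$. With probability at least $\frac12$, we have (5.5) together with

$$\|\xi_0\|\le20,\qquad|\langle\xi,g\rangle|\le10\|g\|,\qquad\|\xi\|_Q\ge w/2 .$$

It suffices to prove that $\|e\|\ge cw$ on this event. We may assume that $\|e\|\le w$.

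Put $p^0:=\nabla^Tb^0$. By (5.5),

$$\langle p^0,u\rangle=\langle b^0,\nabla u-z\rangle+\sum_i\langle\omega_i,\nabla_i^Tz_i\rangle\le\Omega_{\alpha,\beta}(u)-\tfrac\beta2\mathcal N(z).$$

Using (1.2), (5.2), and (5.4), we deduce that

$$\tfrac\beta2\mathcal N(z)\le\langle p-p^0,g\rangle+\langle p-p^0,e\rangle\le C(w+\kappa)t^7+C\kappa^3w^2\sqrt N .$$

Since $\beta>N/w$ and $N\ge t^{16}$, it follows that $\mathcal N(z)\le C\kappa^3t$.

The maximum of $|z_1|$ on a row is at most the sum of $|\nabla_1^Tz_1|$ on that row. The same holds for $z_2$ and columns. Hence, on every square $X$ of side at most $13w$,

$$\sum_X|z|\le Cw\kappa^3t,\qquad\|z\|_X\le C\sqrt w\,\kappa^3t=o(w).\tag{5.6}$$

For large $N$ we have $|a(x)+\zeta(x)|_*\le2t$ for all $x$. We distinguish two cases.

*Step 2: if $\alpha\le4t$, the noise survives on the ramp.* Within distance $w-1$ of $x'$ we have $\nabla g=(t,t)$. Let $\bar b$ be $\alpha$ times the gradient of $|\cdot|$ at $(t,t)$. For either norm, (5.3) implies that in this region

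$$|b-\bar b|\le\frac{C\alpha}t|\nabla e-z|\le C|\nabla e-z| .$$

Since $\bar b$ is constant, $\xi-e=\nabla^T(b-\bar b)$ on $Q$. By (5.6),

$$w/2\le\|\xi\|_Q\le C\|e\|+o(w).$$

Thus $\|e\|\ge cw$.

*Step 3: if $\alpha>4t$, the stripes are erased.* Put $\chi(x):=\Phi((x-x'')/(3w))$ and $\tilde b:=b-a-\zeta$. On the support of $\chi$ we have $g=g_1$, and hence $\nabla^T\tilde b=\xi_0-u$. Consequently,

$$\langle\tilde b,\nabla(\chi u)\rangle=\langle\xi_0-u,\chi u\rangle\le\tfrac14\|\xi_0\|^2 .$$

By (5.3), $\tilde b\cdot\nabla u\ge\frac\alpha2|\nabla u|-2\alpha|z|$ and $|\tilde b|_*\le2\alpha$. Moreover, $\|\nabla\chi\|\le C$, and $u=e$ at both ends of each edge where $\nabla\chi\ne0$. The product rule and (5.6) give

$$\sum\chi|\nabla u|\le C\Big(\sum\chi|z|+\|e\|+1\Big)\le Cw\kappa^3t .$$

Since $\chi=1$ on the support of $a$,

$$\langle g_1,u\rangle=\langle a,\nabla u\rangle\le Cw\kappa^3t^2=o(w^2).$$

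But $\langle g_1,u\rangle=\|g_1\|^2+\langle g_1,e\rangle$ and $\|g_1\|\asymp w$. Therefore $\|e\|\ge cw$ in this case as well. □

## §6. An Automatic Algorithm

The value of $\beta$ used above depends on the unknown image. Empirical formulas for the parameters are given in [9]. The following rule has a guarantee for every image. It uses the known noise level and the device of splitting a Gaussian observation into two independent ones, as in Nemirovski [11].

Let $(\alpha_j,\beta_j)$, $1\le j\le J$, be candidate parameters. Let $0<\varepsilon\le1$ and $s:=\sqrt{1+\varepsilon}$. Generate an independent standard Gaussian image $\xi'$, and put

$$f_1:=f+\sqrt\varepsilon\,\xi',\qquad f_2:=f-\xi'/\sqrt\varepsilon .$$

Let $u_j$ solve (1.1) with data $f_1$ and parameters $(s\alpha_j,s\beta_j)$. These solutions can be computed by the relaxation methods of [9]. Return the image $\hat u$ among the $u_j$ that is closest to $f_2$.

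**Theorem 6.** *For every image $g$,*

$$\big(\mathbb E\|\hat u-g\|^2\big)^{1/2}\le\sqrt{1+\varepsilon}\,\min_jR(g;\alpha_j,\beta_j)^{1/2}+C\sqrt{\log(2J)/\varepsilon}.$$

**Proof.** We have $f_1=g+s\xi_1$ and $f_2=g+\tau\xi_2$, where $\tau:=\sqrt{1+1/\varepsilon}$ and $\xi_1,\xi_2$ are independent standard Gaussian images. Fix $j$, and let

$$F(h):=\alpha_jT_1(g+h)+\beta_jT_2(g+h)-\langle\xi_1,h\rangle .$$

For $r>0$, let $h_r$ minimize $\frac12\|h\|^2+rF(h)$. Then $h_s=u_j-g$ and $\mathbb E\|h_1\|^2=R(g;\alpha_j,\beta_j)$. Since $-h_r/r\in\partial F(h_r)$, monotonicity of $\partial F$ gives

$$\|h_s\|^2/s+\|h_1\|^2\le(1+1/s)\|h_s\|\,\|h_1\| .$$

Hence $\|h_s\|\le s\|h_1\|$, a standard property of proximal maps.

Let $Y$ be the maximum of $|\langle\xi_2,u_i-u_j\rangle|/\|u_i-u_j\|$ over those $i$ with $u_i\ne u_j$, and let $Y:=0$ if there are none. By independence, $\mathbb EY^2\le C\log(2J)$. The choice of $\hat u$ implies

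$$\|\hat u-g\|^2-\|u_j-g\|^2\le2\tau Y\big(\|\hat u-g\|+\|u_j-g\|\big).$$

Therefore $\|\hat u-g\|\le s\|h_1\|+2\tau Y$, and Minkowski's inequality completes the proof. □

Take $\varepsilon=1$ and the $O(\log N)$ candidates $(\kappa,0)$ and $(\kappa,2^i\kappa)$ with $1\le2^i\le N$. Rounding $\rho$ in Theorem 1 down to one of these values changes the bound by at most a constant factor. The resulting single estimator therefore satisfies the upper bounds of Theorems 2, 4, and 5, up to constants, without knowledge of $q$, $A$, $B$, $n$, or $w$.

## §7. Conclusion

We have shown that the sum of first- and second-order penalties can exploit sparsity of the gradient and second-order smoothness at the same time. It is minimax up to logarithmic factors on all the classes $\mathcal F_q(A,B)$. On suitable images its advantage over each of its parts, and over their infimal combinations, is a power of the image size. This gives a rigorous counterpart to the comparison observed in [9].

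The results are asymptotic and do not predict the numerical gains measured on particular photographs. The separation at fixed contrast concerns soft edges and anisotropic TV. For isotropic TV, infimal convolution, and TGV, we have proved it only for the high-contrast image of §5. We make no claim of a polynomial gain on images with sharp jumps. It remains open to find the exact logarithmic factors and the largest gain that is possible at fixed contrast.
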